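# An Exact Similarity Estimator for Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two elliptical variables with equal scales, the similarity measure equals the Fisher-transformed correlation plus a hyperbolic secant error. We prove a matrix version of this identity. In every dimension $n$, fewer than $4n^2$ observations yield a randomized estimator of the matrix logarithm of an unrestricted correlation matrix whose errors are exactly independent hyperbolic secant variables. Their law depends neither on the matrix nor on the elliptical generator. A second estimator also has exactly independent errors with a known law, and attains the smallest possible asymptotic variance, $1+2/n$. We then determine all functions of a Gaussian covariance matrix that can be estimated with a parameter-free additive error. The criterion shows that information about the scales is indispensable: if they are unknown and $n\ge3$, no off-diagonal element of the log-correlation matrix has such an estimator, at any sample size.

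*Keywords:* Correlation, Fisher Transformation, Matrix Logarithm, Exact Inference, Elliptical Distributions

*JEL Classification:* C12, C13, C30, C58

## 1 Introduction

On the Fisher scale, estimating a correlation resembles estimating a mean: the error is additive, and its distribution hardly depends on the parameter. For the sample correlation this is an approximation. Fisher (1919) found a case in which it is exact, namely the resemblance between two Gaussian variables with equal variances. Archakov (2026) extended the identity to all elliptical distributions, and to $n$ variables with a common correlation. He noted that in both cases the target is an off-diagonal element of the logarithm of the scatter matrix, and suggested estimating correlation matrices directly on that scale. His exact results use the fact that the eigenspaces of an equicorrelation matrix are known.

For an unrestricted correlation matrix $C$, the corresponding parameter is the Generalized Fisher Transformation (GFT) of Archakov and Hansen (2021). This is the vector $\gamma(C)$ of below-diagonal elements of $\log C$. Its known sampling properties are approximate. Archakov and Hansen (2026a) document that the coordinates of the sample GFT are nearly uncorrelated, with a covariance that varies little with $C$. Archakov and Hansen (2026b) prove that the Gaussian asymptotic covariance is constant to first order around independence.

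Exact results of other kinds do not close this gap. The estimator of Tyler (1987) has a distribution-free multiplicative error, but the logarithm does not make that error additive, because the factors do not commute. Tamano (2026) shows that a polynomial in a Gaussian sample covariance matrix has a pivotal ratio to its population value only if it is a product of nested minors.

In this paper we determine when Fisher's identity extends to a full correlation matrix. Under scale homogeneity it extends in every dimension and over the whole elliptical class, and the errors in different coordinates can be made exactly independent. It can also be achieved with the smallest asymptotic variance that a fixed error law permits. With unknown scales it fails as soon as $n\ge3$, even for Gaussian data. The failure follows from a necessary and sufficient condition that applies to every continuous function of a covariance matrix and allows arbitrary statistics.

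The proofs use several established ideas. Unbiased estimation by Laplace inversion is classical (Olkin and Pratt, 1958), and the inversion formula for matrices is due to Herz (1955). We use the complex parameter of the Cauchy law (McCullagh, 1996) and the geometric means studied by Akaoka, Okamura and Otobe (2021). The efficient estimator combines iterated bias correction (see Koltchinskii, 2021) with randomized debiasing (McLeish, 2011; Rhee and Glynn, 2015). Ruling out exact procedures by analytic continuation in the parameter follows Linnik (1968). The main additional steps are a regularity estimate for the matrix logarithm that is uniform up to singular matrices, and a deconvolution that replaces Gaussian radii by information in the directions.

## 2 A Measure of Similarity for a Correlation Matrix

Fix $n\ge2$, and let $\mathcal P$ be the set of positive definite $n\times n$ matrices. We observe
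$$x_t=s_t\,\Sigma^{1/2}\upsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $\Sigma\in\mathcal P$, the $\upsilon_t$ are independent and uniform on the unit sphere, and the $s_t$ are positive random variables. This covers random samples from every elliptical law with zero location and no atom at zero. The radii may also be dependent and need not have moments.

Statistics may use independent auxiliary randomization. A statistic is *directional* if it uses the data only through the vectors $x_t/\|x_t\|$.

Directions identify $\Sigma$ up to a scalar, so we consider
$$\Phi(\Sigma)=\log\Sigma-\tfrac1n(\operatorname{tr}\log\Sigma)\,I .$$
Equip the traceless symmetric matrices with the inner product $\langle A,B\rangle=\frac12\operatorname{tr}AB$, and fix an orthonormal basis containing the matrices $e_ie_j'+e_je_i'$, $i>j$. This identifies $\Phi(\Sigma)$ with a vector in $\mathbb R^p$, where $p=(n-1)(n+2)/2$.

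Under scale homogeneity, $\Sigma=\sigma^2C$, the off-diagonal coordinates of $\Phi(\Sigma)$ are exactly $\gamma(C)$. Scales that are known up to a common factor reduce to this case.

**Theorem 1.** *Let $T_0=4n^2-2n+1$. There are a constant $R$, depending only on $n$, and a directional statistic $Z$ of $T_0$ observations such that, under (1) and for every $\Sigma\in\mathcal P$, the density of $Z$ is*
$$f(z)=\prod_{a=1}^p\frac1{\pi R}\operatorname{sech}\Bigl(\frac{z_a-\Phi_a(\Sigma)}{R}\Bigr).$$
*In particular, under scale homogeneity, the off-diagonal coordinates of $Z$ equal $\gamma(C)$ plus independent hyperbolic secant errors, for every $C$ and every generator.*

We call $Z$ the *matrix similarity measure*. To construct it, we estimate the number $f(z)$ without bias, for each $z$. If the estimate is itself a probability density in $z$, then a draw from it has unconditional density $f$.

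The difficulty is that the estimate must be nonnegative for every sample, however ill conditioned, and must use directions only. For Gaussian data, Laplace inversion gives an unbiased estimate. We show that all its derivatives are uniformly controlled in the affine-invariant metric. This smoothness lets us replace the Gaussian radii by noisy directional substitutes and then remove the noise exactly.

The bivariate measure needs only one observation. For a general matrix the number must grow with the dimension.

**Proposition 1.** *If $T<\lfloor n/2\rfloor$, no coordinate of $\gamma(C)$ has an unbiased estimator based on $T$ independent $\mathcal N(0,\sigma^2C)$ vectors.*

## 3 The Matrix Similarity Estimator

Averaging $Z$ over disjoint blocks gives an unbiased, $\sqrt T$-consistent estimator. After standardization, each coordinate has the law tabulated in Archakov (2026, Table 1), with the number of blocks in place of the sample size. This estimator is inefficient, but the loss can be avoided.

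Let $V_n=1+2/n$, and define
$$\lambda(x)=\frac{20}{\pi}\,\frac{(x-\sin x)^2}{x^6}, \tag{2}$$
a symmetric probability density with finite variance.

**Theorem 2.** *(a) For every $T\ge T_1(n)$ there is a directional estimator $\hat\Phi$ such that, under (1) and for every $\Sigma\in\mathcal P$, the coordinates of $\sqrt T(\hat\Phi-\Phi(\Sigma))$ are independent, and each is distributed exactly as*
$$\bigl(V_n+1/\log T\bigr)^{1/2}\,\varepsilon_1+T^{-1/16}\,\varepsilon_2 .$$
*Here $\varepsilon_1\sim\mathcal N(0,1)$ and $\varepsilon_2\sim\lambda$ are independent. In particular, $\hat\Phi$ is unbiased and $T\,\mathbb V(\hat\Phi)\to V_nI$.*

*(b) Suppose that $\tilde\gamma-\gamma(C)$ has the same law, with finite variance, for all scale-homogeneous elliptical random samples of size $T$. Then $T\,\mathbb V(\tilde\gamma)\succeq V_nI$, whether or not $\tilde\gamma$ is directional.*

For $n=2$, the bound $V_2=2$ is the asymptotic variance of the maximum-likelihood similarity estimator of Archakov (2026). In general, $V_nI$ is the asymptotic covariance of $\Phi$ applied to Tyler's estimator at $\Sigma=I$. Estimators whose error law depends on $\Sigma$ can have smaller variance at other points.

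Under equicorrelation, the average of the off-diagonal coordinates of $\hat\Phi$ has asymptotic variance $2(n+2)/(n^2(n-1))$. For every $n$, this is below that of Archakov's multivariate sample-average estimator, which was designed for that case.

## 4 Exact Inference under Scale Heterogeneity

### 4.1 Parameters with an Exact Additive Error

In this section the observations are independent $\mathcal N(0,\Sigma)$ vectors. A statistic $Z$ is *exact* for $\psi$ if the law of $Z-\psi(\Sigma)$ is the same for all $\Sigma\in\mathcal P$.

Let $\mathcal T$ be the set of complex symmetric matrices with positive definite real part, and put
$$N(\Sigma)=\frac{|\det\Sigma|}{\det\operatorname{Re}\Sigma}\ge1,\qquad\Sigma\in\mathcal T .$$

**Theorem 3.** *For a continuous function $\psi:\mathcal P\to\mathbb R^k$, the following are equivalent.*

*(i) An exact statistic for $\psi$ exists at some sample size.*

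*(ii) The function $\psi$ extends holomorphically to $\mathcal T$, and $|\operatorname{Im}\psi|\le a+b\log N$ on $\mathcal T$ for some constants $a,b\ge0$.*

*(iii) At sample size $2n+1$ there is an exact statistic for $\psi$ whose error coordinates are independent and identically distributed, with mean zero and finite variance.*

For polynomials the criterion is algebraic.

**Proposition 2.** *Let $D$ be a polynomial that is positive on $\mathcal P$. There is a positive statistic $\hat D$, at some sample size, such that the law of $\hat D/D(\Sigma)$ is free of $\Sigma$ if and only if $D$ has no zero in $\mathcal T$.*

Tamano (2026) settled this question when $\hat D$ is the plug-in estimator, and gave a separate construction for the bivariate total variance. Proposition 2 settles it for all statistics. For example, $\operatorname{tr}\Sigma$ and every product of principal minors have ratio pivots. The polynomial $\operatorname{tr}\Sigma^2$ has none, because it vanishes at $\operatorname{diag}(1+it,1-it,1,\dots,1)$ when $t^2=n/2$.

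### 4.2 The Generalized Fisher Transformation with Unknown Scales

Let $C(\Sigma)$ denote the correlation matrix of $\Sigma$.

**Theorem 4.** *Let $i\ne j$. An exact statistic for $[\log C(\Sigma)]_{ij}$ exists, at some sample size, if and only if $n=2$.*

The impossibility holds for Gaussian data, and therefore for every larger class. For $n\ge3$, no preliminary re-scaling, bias correction or randomization can make the near-invariance found by Archakov and Hansen (2026a) exact.

## 5 Applications

### 5.1 Exact Tests for Correlation Structure

Many hypotheses restrict $\gamma(C)$ to a linear subspace. Examples are equicorrelation, a given block structure (Archakov and Hansen, 2024), and equality of selected coordinates across independent samples. Under scale homogeneity and the null hypothesis, the residual from projecting our estimator onto the subspace is the projection of an error with known law. Its norm therefore gives a test of exact size for all nuisance correlations and all generators. Independence of the errors also gives simultaneous confidence intervals with exact joint coverage.

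### 5.2 Unrestricted Correlation Dynamics

Suppose that period $t$ supplies $T_0$ returns, standardized by predictable scales. Conditionally on the past, let them satisfy (1) with correlation matrix $C_t$, and write $\gamma_t=\gamma(C_t)$. Theorem 1 gives signals $z_t=\gamma_t+\varepsilon_t$ with independent and identically distributed $\varepsilon_t$. Hence the recursion $\gamma_t=\alpha+B_1\gamma_{t-1}+B_2z_{t-1}$ is exactly
$$\gamma_t=\alpha+(B_1+B_2)\gamma_{t-1}+B_2\varepsilon_{t-1}.$$
It has a unique stationary solution if the spectral radius of $B_1+B_2$ is below one, whatever the tails of the returns. Each $\gamma_t$ defines a valid correlation matrix (Archakov and Hansen, 2021). Thus the symmetric version of Archakov's robust GARCH recursion extends beyond equicorrelation when each period contains enough observations.

## 6 Conclusion

Fisher's exact identity has a counterpart for every correlation matrix and every elliptical generator when the relative scales are known. The errors can be made independent, with asymptotically minimal variance. With unknown scales, no such identity exists for the GFT beyond dimension two.

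Our constructions are randomized and involve high-dimensional integrals. We have not evaluated $R$ or $T_1(n)$, and the values implied by the proofs are likely to be very large. A practical implementation remains open. So does the smallest possible sample size in Theorem 1, which lies between $\lfloor n/2\rfloor$ and $T_0$.

## Appendix

The letter $c$ denotes positive constants that depend only on $n$ and on any subscript. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the spectral norm, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^p$. Throughout, $m=2n+1$.

The set $\mathcal T$ is convex. Each of its elements can be written as $g(I+i\operatorname{diag}y)g'$ with $g$ real and invertible, and then $N=\prod_j(1+y_j^2)^{1/2}$. It follows that $\mathcal T$ and $N$ are invariant under real congruences and under inversion. For $S\in\mathcal P$ and real symmetric $Y$, put
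$$S_Y=\tfrac12S^{1/2}(I+iY)^{-1}S^{1/2},\qquad N_Y=N(S_Y)=|\det(I+iY)|.$$

**Lemma A.1.** *For a suitable $c_0>0$, the complex measure $\omega(dY)=c_0e^{i\operatorname{tr}Y}\det(I+iY)^{-m/2}dY$ has total mass one, and $\int N_Y^a\,d|\omega|<\infty$ for $a<1/2$. Define*
$$\mathcal KF(S)=\int F(S_Y)\,\omega(dY).$$
*If $F$ is holomorphic on $\mathcal T$ and $F/N^{1/4}$ is bounded, then $\mathbb E\,\mathcal KF(S)=F(\Sigma)$ for a Wishart matrix $S\sim W_n(m,\Sigma)$.*

*Proof.* In eigenvalue coordinates, $dY$ has density proportional to $\prod_{i<j}|y_i-y_j|\le N_Y^{n-1}$. Integrability follows because $\prod_j(1+y_j^2)^{a/2-3/4}$ is integrable for $a<1/2$.

Let $H(\Theta)=(\det\Theta)^{-m/2}F(\frac12\Theta^{-1})$. For $A\in\mathcal P$, the substitution $Y\mapsto A^{1/2}YA^{1/2}$ gives
$$\int|H(A+iY)|\,dY\le c_F(\det A)^{-n/2}.$$
This bound is locally uniform in $A$. By Cauchy's theorem, the function of a real symmetric matrix $S$ defined by
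$$h(S)=\int e^{\operatorname{tr}(A+iY)S}H(A+iY)\,dY$$
does not depend on $A$.

If $v'Sv\le0$ for some $v\neq0$, taking $A=I+tvv'$ with $t\to\infty$ shows that $h(S)=0$. If $S\in\mathcal P$, taking $A=S^{-1}$ shows that $h(S)$ is a fixed positive multiple of $(\det S)^{n/2}\mathcal KF(S)$, and $\mathcal KF$ is bounded. Fourier inversion now gives
$$H(A)=c\int_{\mathcal P}e^{-\operatorname{tr}AS}(\det S)^{n/2}\,\mathcal KF(S)\,dS .$$
Set $A=\frac12\Sigma^{-1}$ and note that $n/2=(m-n-1)/2$. This is the stated Wishart identity up to a constant, which we absorb in $c_0$. Taking $F=1$ gives total mass one. $\square$

The substitution $Y\mapsto-Y$ conjugates both $S_Y$ and $\omega$. Hence $\mathcal KF$ is real whenever $F$ is real on $\mathcal P$.

**Lemma A.2.** *(a) The principal logarithm satisfies $\|\operatorname{Im}\log\Sigma\|<\pi/2$ on $\mathcal T$.*

*(b) If a scalar function $\psi$ is holomorphic on $\mathcal T$ and $|\operatorname{Im}\psi|\le a+b\log N$, then*
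$$|\psi(S_Y)-\psi(S)|\le c\,\bigl(a+b\log 2N_Y\bigr)\log 2N_Y .$$
*In particular, $|\Phi(S_Y)-\Phi(S)|\le c\log2N_Y$.*

*Proof.* (a) The derivative of $\operatorname{Im}\log(\Sigma+itI)$ in $t\in\mathbb R$ is $\operatorname{Re}[(\Sigma+itI)^{-1}]\succ0$. The limits as $t\to\pm\infty$ are $\pm\frac\pi2I$.

(b) The function $h(W)=\psi(S^{1/2}W^{-1}S^{1/2})$ obeys the same bound as $\psi$. Put $t=4N_Y$, and join $I$ to $2(I+iY)$ along
$$\zeta I\ \ (1\le\zeta\le t),\qquad tI+2i\zeta Y\ \ (0\le\zeta\le1),\qquad \zeta I+2iY\ \ (t\ge\zeta\ge2).$$
Around each $\zeta$ take a complex disc, of radius $\zeta/2$ on the first and third segments and of radius $1$ on the second. On these discs the matrix stays in $\mathcal T$ and has $N\le cN_Y$.

The derivative of a holomorphic function at the center of a disc of radius $r$ is at most $2/r$ times the supremum of the modulus of its imaginary part. Integrating this bound along the path proves the inequality. By (a), it applies to the coordinates of $\Phi$ with $b=0$. $\square$

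The *shape space* is $\mathcal P$ modulo positive scalars, with distance $d(A,B)=|\Phi(A^{-1/2}BA^{-1/2})|$. It is a complete, simply connected manifold of nonpositive curvature. Congruences act on it transitively by isometries, its geodesics are $S^{1/2}e^{tX}S^{1/2}$, and
$$|\Phi(A)-\Phi(B)|\le d(A,B); \tag{A.1}$$
see Bhatia (2007, Chapter 6). Let $\Delta$ be its Laplace–Beltrami operator. A shape estimator is *equivariant* if $x_t\mapsto gx_t$ transforms it by congruence with $g$.

Let $\mathcal U=\{L\in\mathbb C^p:|\operatorname{Im}L|<2\sqrt n\}$. By Lemma A.2(a), $\Phi(\mathcal T)$ lies in $\mathcal U$, at a positive distance from its boundary.

Fix $\epsilon>0$, depending only on $n$ and small enough for Lemmas A.3 and A.4 below. For $f$ holomorphic on $\mathcal U$, $k$ smooth on the shape space, and $A\in\mathcal P$, define
$$\|f\|_A=\sup_{L\in\mathcal U}e^{-\epsilon|L-\Phi(A)|}|f(L)|,\qquad \|k\|_{A,q}=\max_{0\le j\le q}\ \sup_S\,e^{-\epsilon d(S,A)}|\Delta^jk(S)|.$$
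Interior elliptic estimates and Sobolev embedding bound the derivatives of $k$ up to order $q$, at the center of a unit ball, by the suprema of $|k|,\dots,|\Delta^qk|$ on that ball (Gilbarg and Trudinger, 2001, Chapters 7 and 9). All unit balls are isometric, so the covariant derivatives satisfy
$$|\nabla^jk(S)|\le c_q\,e^{\epsilon d(S,A)}\|k\|_{A,q},\qquad j\le q. \tag{A.2}$$

**Lemma A.3.** *If $\|f\|_A<\infty$, then $\mathcal K(f\circ\Phi)$ is smooth on the shape space and, for every $q$,*
$$\|f\circ\Phi\|_{A,q}+\|\mathcal K(f\circ\Phi)\|_{A,q}\le c_q\|f\|_A .$$

*Proof.* We may compute on $\mathcal P$, which is the Riemannian product of the shape space and a line. Use the coordinates $L=\log\Sigma$, write $\operatorname{ad}L$ for $X\mapsto LX-XL$, and put
$$\alpha(x)=\frac{(x/2)^2}{\sinh^2(x/2)},\qquad\beta(x)=\frac12\coth\frac x2-\frac1x .$$
By the formula for the differential of the exponential, the inverse metric is $\alpha(\operatorname{ad}L)$. The volume density $J$ satisfies $\partial_X\log J=\frac12\operatorname{Tr}[\beta(\operatorname{ad}L)\operatorname{ad}X]$, where the trace is over all $n\times n$ matrices. With Euclidean gradient and divergence,
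$$\Delta=\operatorname{div}\bigl(\alpha(\operatorname{ad}L)\operatorname{grad}\bigr)+\bigl\langle\alpha(\operatorname{ad}L)\operatorname{grad}\log J,\ \operatorname{grad}\bigr\rangle .$$

The poles of $\alpha$ and $\beta$ nearest the real axis are at $\pm2\pi i$, and both functions are bounded on the strip $|\operatorname{Im}x|\le3\pi/2$. If $L$ is complex symmetric with $\|\operatorname{Im}L\|\le3\pi/4$, the numerical range of $\operatorname{ad}L$ lies in this strip, because $\operatorname{ad}\operatorname{Re}L$ and $\operatorname{ad}\operatorname{Im}L$ are self-adjoint.

By Crouzeix and Palencia (2017), a holomorphic function of a matrix has norm at most $1+\sqrt2$ times its supremum on the numerical range. So $\alpha(\operatorname{ad}L)$ and $\beta(\operatorname{ad}L)$ are uniformly bounded for such $L$. By Cauchy's estimates, every derivative of the coefficients of $\Delta$ is bounded on $\|\operatorname{Im}L\|\le\pi/2$. Applying Cauchy's estimates also to $f$, we find that the continuation of $\Delta^j(f\circ\Phi)$ satisfies
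$$|\Delta^j(f\circ\Phi)(\Sigma)|\le c_j\,e^{\epsilon|\Phi(\Sigma)-\Phi(A)|}\|f\|_A,\qquad\Sigma\in\mathcal T. \tag{A.3}$$
Together with (A.1), this bounds $\|f\circ\Phi\|_{A,q}$.

For $W\in\mathcal T$, define the spherical mean
$$\mathcal A_WF(gg')=\int_{O(n)}F(gOWO'g')\,dO .$$
It commutes with real congruences, and hence with their infinitesimal generators. The operator $\Delta$ is a multiple of the Casimir operator, a quadratic polynomial in these generators (Helgason, 1984, Chapter II). Therefore $\Delta\mathcal A_W=\mathcal A_W\Delta$.

Take $W(Y)=\frac12(I+iY)^{-1}$. Then (A.3), Lemma A.2(b) and (A.1) give
$$\|\mathcal A_{W(Y)}(f\circ\Phi)\|_{A,q}\le c_q\,(2N_Y)^{c\epsilon}\|f\|_A ,$$
with an exponent that does not depend on $q$. Since $\omega$ is orthogonally invariant, $\mathcal K=\int\mathcal A_{W(Y)}\,\omega(dY)$. The bound is integrable when $c\epsilon<1/2$, and (A.2) justifies differentiation under the integral. $\square$

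Write $\mathcal Wk(\Sigma)=\mathbb E\,k(S)$ for $S\sim W_n(m,\Sigma)$.

**Lemma A.4.** *From $T_0$ directions one can construct an equivariant estimator $\hat S$, with $\mathbb Ee^{2\epsilon d(\hat S,\Sigma)}\le c$, and a random linear functional $\mathcal R$ with real coefficients. There is a $q_0=q_0(n)$ such that, whenever $\|k\|_{I,q_0}<\infty$,*
$$\mathcal R1=1,\qquad|\mathcal Rk|\le c\|k\|_{\hat S,q_0},\qquad\mathbb E\,\mathcal Rk=\mathcal Wk(\Sigma).$$

*Proof.* Only directions are used, so we may assume that the data are Gaussian. Let $u_1,\dots,u_m$ be the first $m$ directions, and put $r_j=u_j'\Sigma^{-1}u_j$. Let $\mathcal H=\{t\in\mathbb R^m:\sum_j t_j=0\}$, let $t^0$ be the projection of $(-\log r_j)_j$ onto $\mathcal H$, and define
$$S(t)=\sum_{j=1}^me^{t_j}u_ju_j' .$$
The variables $r_j\|x_j\|^2$ are independent $\chi^2_n$ variables, independent of the directions. Thus the Wishart matrix $\sum_{j\le m}x_jx_j'$ is proportional to $S(t^0+\eta^*)$, where $\eta^*\in\mathcal H$ is independent of the $u_j$ and has characteristic function
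$$\varphi^*(\xi)=\prod_{j=1}^m\frac{\Gamma(n/2+i\xi_j)}{\Gamma(n/2)},\qquad\xi\in\mathcal H .$$

*[Estimating one ratio.]* Split the remaining observations into $2(m-1)$ groups of size $n-1$. A vector $y$ orthogonal to one group is, up to a scalar, distributed as $\mathcal N(0,\Sigma^{-1})$. Given the $u_j$, the ratio $h=u_j'y/u_i'y$ is therefore Cauchy with location $\operatorname{Re}\theta$ and scale $\operatorname{Im}\theta>0$, where $|\theta|^2=r_j/r_i$.

For real $s$, let $a_\pm=\mathbb E|h|^{is}1_{\{\pm h>0\}}$. Poisson's formula for $z^{is}$ in the two half-planes gives
$$a_++e^{-\pi s}a_-=\theta^{is},\qquad a_++e^{\pi s}a_-=\bar\theta^{is}.$$
Multiplying, $a_+^2+a_-^2+2a_+a_-\cosh\pi s=(r_j/r_i)^{is}$.

Take a copy $\tilde h$ from a second group and an independent variable $\varepsilon$ with density $\pi^{-1}\operatorname{sech}$. Put
$$w_{ij}=\log|h\tilde h|+2\varepsilon\,1_{\{h\tilde h>0\}} .$$
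Its characteristic function is
$$(a_+^2+a_-^2)\operatorname{sech}\pi s+2a_+a_-=(r_j/r_i)^{is}\operatorname{sech}\pi s .$$
So $w_{ij}$ equals $t_i^0-t_j^0$ plus an error with a fixed law.

*[Estimating all ratios.]* Choose a spanning tree $\tau$ on $\{1,\dots,m\}$ uniformly at random, and assign two groups to each edge. Define $\hat t\in\mathcal H$ by $\hat t_i-\hat t_j=w_{ij}$ on the edges, with $i<j$, and put $\hat S=S(\hat t)$.

Under $x_t\mapsto gx_t$, the vector $u_j$ becomes $gu_j/\|gu_j\|$, and $\hat t_j$ increases by $2\log\|gu_j\|$ plus a common constant. Hence $\hat S$ is equivariant.

We have $\hat t=t^0+\eta$, where $\eta$ is independent of the $u_j$ and has characteristic function
$$\varphi(\xi)=\mathbb E_\tau\prod_{e\in\tau}\operatorname{sech}(\pi\xi_e).$$
Here $\xi_e$ is the sum of the $\xi_j$ on one side of the edge $e$.

For every $\xi\in\mathcal H$, some tree satisfies $\sum_e|\xi_e|=\frac12\sum_j|\xi_j|$. To see this, choose $j$ with the smallest $|\xi_j|$, and $i\ne j$ with $\xi_i\xi_j\le0$. Attach $j$ to $i$ as a leaf, delete $\xi_j$, and replace $\xi_i$ by $\xi_i+\xi_j$. The new edge contributes $|\xi_j|$, while the sum of absolute values falls by $2|\xi_j|$. Induction completes the tree.

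All terms of $\varphi$ are positive, so
$$\varphi(\xi)\ge c^{-1}\exp\Bigl(-\frac\pi2\sum_j|\xi_j|\Bigr). \tag{A.4}$$

*[Deconvolution.]* As $y\to0$, $\operatorname{sech}(x+iy)/\operatorname{sech}x\to1$ uniformly in real $x$. Hence $|\varphi(\xi)|\ge\frac12\varphi(\operatorname{Re}\xi)$ on a thin complex strip around $\mathcal H$. By Stirling's formula, $\varphi^*$ decays on this strip at the exponential rate in (A.4), up to a polynomial factor.

For a large even $q_0$, the function $\varphi^*(\xi)/[\varphi(\xi)(1+\xi'\xi)^{q_0/2}]$ is thus holomorphic on the strip and integrable along it. Shifting the contour shows that it is the Fourier transform of a real function $\kappa$ on $\mathcal H$ with $|\kappa(s)|\le ce^{-|s|/c}$ and $\int\kappa=1$.

Let $\Delta_{\mathcal H}$ be the Euclidean Laplacian, write $\bar k(t)=k(S(t))$, and define
$$\mathcal Rk=\int_{\mathcal H}\bigl[(1-\Delta_{\mathcal H})^{q_0/2}\bar k\bigr](\hat t+s)\,\kappa(s)\,ds .$$
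Then $\mathcal R1=1$. Next,
$$S(t+s)=S(t)^{1/2}\Bigl(\sum_je^{s_j}v_jv_j'\Bigr)S(t)^{1/2}\quad\text{with}\quad\sum_jv_jv_j'=I .$$
The $v_j$ range over a compact set. Hence the derivatives of $\bar k$ at $t$ up to order $q_0$ are at most $c\max_{j\le q_0}|\nabla^jk(S(t))|$, and $d(S(t+s),S(t))\le c|s|$. For small $\epsilon$, (A.2) now gives $|\mathcal Rk|\le c\|k\|_{\hat S,q_0}$.

The distance from $\hat S$ to the Wishart matrix is at most $c|\eta-\eta^*|$, and $\eta,\eta^*$ have exponential tails. For $S\sim W_n(m,I)$ we have $e^{d(S,I)}\le(\operatorname{tr}S\operatorname{tr}S^{-1})^c$, and both traces are integrable. This gives the exponential moment for small $\epsilon$.

Finally, condition on the $u_j$. The definition of $\kappa$ gives $\mathbb E\,\mathcal Rk=\mathbb E\,\bar k(t^0+\eta^*)$ when $\bar k$ is replaced by any smooth compactly supported function. The derivatives of $\bar k$ up to order $q_0$ grow at most like $e^{c\epsilon|t|}$, so smooth cutoffs and dominated convergence extend the identity to $\bar k$. Averaging over the $u_j$ completes the proof. $\square$

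**Proof of Theorem 1.** Put $\mathcal Ef=\mathcal R\mathcal K(f\circ\Phi)$. By Lemmas A.1, A.3 and A.4,
$$\mathcal E1=1,\qquad|\mathcal Ef|\le c\|f\|_{\hat S},\qquad\mathbb E\,\mathcal Ef=f(\Phi(\Sigma))\ \text{ for bounded } f .$$
Also, $\mathcal Ef$ is real if $f$ is real on $\mathbb R^p$.

Let $f_z(L)=\prod_a(\pi R)^{-1}\operatorname{sech}((z_a-L_a)/R)$ and $L_0=\Phi(\hat S)$. We have $|\tanh x|\le1$ for $|\operatorname{Im}x|\le\pi/4$. So for large $R$ the function $f_z$ is bounded on $\mathcal U$, and
$$|\log f_z(L)-\log f_z(L_0)|\le\sqrt p\,|L-L_0|/R .$$
For $0<b\le\epsilon$ and $x\ge0$, convexity gives $e^{bx}-1\le(b/\epsilon)e^{\epsilon x}$. Therefore
$$\|f_z-f_z(L_0)\|_{\hat S}\le\frac{\sqrt p}{\epsilon R}\,f_z(L_0).$$
For $R$ large enough, depending only on $n$, it follows that $\mathcal Ef_z\ge\frac12f_z(L_0)>0$ for all $z$.

The map $z\mapsto f_z$ is continuous and integrable in the norm $\|\cdot\|_{\hat S}$, and $\int f_z(L)\,dz=1$ on $\mathcal U$. Hence $\int\mathcal Ef_z\,dz=\mathcal E1=1$.

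Draw $Z$ from the density $z\mapsto\mathcal Ef_z$. Its unconditional density is $\mathbb E\,\mathcal Ef_z=f_z(\Phi(\Sigma))$. $\square$

**Proof of Proposition 1.** Put $k=T+1$, so that $2k\le n$. After relabeling, suppose that $[\log C]_{1,2k}$ has an unbiased estimator. Its integrability at $\Sigma=2I$ permits differentiation under the integral near $\Sigma=I$.

On the joint Gaussian density, $\partial_{ij}=\partial/\partial C_{ij}$ acts as $\sum_{t\le T}\partial^2/\partial x_{i,t}\partial x_{j,t}$ (Plackett, 1954). The $k\times k$ array $(\partial_{2i-1,2j})$ thus acts as a product of $k\times T$ and $T\times k$ arrays of commuting operators, and its determinant annihilates the density. Consequently,
$$\partial_{23}\partial_{45}\cdots\partial_{2k-2,2k-1}\,\det(\partial_{2i-1,2j})_{i,j\le k}\,[\log C]_{1,2k}=0 .$$

Evaluate the left side at $C=I$. Only the term $(C-I)^{2k-1}/(2k-1)$ of the logarithmic series contributes. A permutation $\sigma$ in the determinant contributes only if the edges $\{2i-1,2\sigma(i)\}$, $i\le k$, and $\{2j,2j+1\}$, $j<k$, form a walk from $1$ to $2k$.

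This happens exactly when $i\mapsto\sigma(i)+1\pmod k$ is a $k$-cycle. The walk is then a unique simple path, and $\sigma$ is even. The left side therefore equals $(k-1)!/(2k-1)\ne0$, a contradiction. $\square$

**Lemma A.5.** *In any dimension $k$, let $\Lambda(x)=\prod_{a\le k}\lambda(x_a)$. Its characteristic function $\hat\Lambda$ vanishes outside $[-2,2]^k$. There is a $\delta_k>0$ with the following property. Suppose that $G$ is smooth on $[-3,3]^k$, that $G(0)=1$ and $G(-\xi)=\overline{G(\xi)}$, and that $G-1$ and its derivatives up to order $6k$ are bounded by $\delta_k$. Then $G\hat\Lambda$ is a characteristic function.*

*Proof.* We have $(x-\sin x)/x^3=\frac14\int_{-1}^1(1-|t|)^2e^{ixt}dt$. This gives the support and, by Plancherel's theorem, the constant in (2). Since $\lambda(x)\asymp(1+|x|)^{-4}$ on $\mathbb R$,
$$\Lambda(x-y)\le c_k(1+|y|)^{4k}\Lambda(x).$$

Let $\chi$ be an even smooth cutoff, equal to one on $[-2,2]^k$ and supported in $(-3,3)^k$. Then $(G-1)\chi$ is the Fourier transform of a real function $e$ with $\int e=0$. Integration by parts gives $|e(y)|\le c_k\delta_k(1+|y|)^{-6k}$. For small $\delta_k$ we obtain $|\Lambda*e|\le\Lambda/2$. So $\Lambda+\Lambda*e$ is a probability density with transform $G\hat\Lambda$. $\square$

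**Lemma A.6.** *For all large $\ell$ there is an equivariant directional estimator $\hat\Sigma$, based on $\ell$ observations, such that at $\Sigma=I$ the vector $X=\Phi(\hat\Sigma)$ satisfies*
$$\mathbb EX=0,\qquad\mathbb V(X)\preceq\ell^{-1}(V_n+c\ell^{-1/6})I,\qquad\mathbb E|X|^4\le c\ell^{-2},\qquad\mathbb Ee^{2\epsilon|X|}\le c .$$

*Proof.* Compute $J=\lceil\ell^{2/3}\rceil$ independent copies $\hat S_j$ of $\hat S$, and let $A$ minimize $\frac1{2J}\sum_jd^2(\cdot,\hat S_j)$. For the remaining $\ell'=\ell-JT_0$ observations, let $v_t$ be the direction of $A^{-1/2}x_t$. Define
$$U_t=(n+2)(v_tv_t'-I/n),\qquad H=\frac1{\ell'}\sum_tU_t,\qquad\hat\Sigma=A^{1/2}e^HA^{1/2}.$$
This estimator is equivariant.

Let $\Sigma=I$ and $B=\Phi(A^{-1})$. By nonpositive curvature, the objective defining $A$ is $1$-strongly convex along geodesics. Its gradient at $I$ is $-J^{-1}\sum_j\Phi(\hat S_j)$, so
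$$|B|=d(A,I)\le\Bigl|J^{-1}\sum_j\Phi(\hat S_j)\Bigr| .$$
The summands have mean zero by orthogonal invariance. Hence $\mathbb E|B|^8\le c\ell^{-8/3}$, and Jensen's inequality gives $\mathbb Ee^{2\epsilon|B|}\le c$. Since $H$ is bounded and $|X|\le|H|+|B|$, the last claim follows.

Given $A$, the density of $v_t$ relative to the uniform law is $(v'e^{-B}v)^{-n/2}$, which is $1+\frac n2v'Bv+O(|B|^2)$ for small $B$. For uniform $v$, we have $\mathbb E[(v'Bv)vv']=2B/(n(n+2))$. Moreover, $|U_t|^2=pV_n$ identically. Thus $\mathbb E(H\mid A)=B+O(|B|^2)$ for all $B$, and $H_0=H-\mathbb E(H\mid A)$ satisfies
$$\mathbb E|H_0|^2\le pV_n/\ell',\qquad\mathbb E|H_0|^8\le c\ell^{-4}.$$

Next,
$$|X|=d(e^H,e^B)\le|H-B|+c(|H|^2+|B|^2).$$
This follows from smoothness of the metric when $|H|,|B|\le1$, and from the triangle inequality otherwise. So $|X|$ is at most $|H_0|$ plus a term with $L^4$ norm $O(\ell^{-2/3})$. This gives the fourth moment, and also $\mathbb E|X|^2\le p\ell^{-1}(V_n+c\ell^{-1/6})$.

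The law of $X$ is invariant under $O(n)$, which acts irreducibly on traceless symmetric matrices. Hence $\mathbb EX=0$ and $\mathbb V(X)$ is a multiple of $I$. $\square$

**Proof of Theorem 2.** Define $\mathcal Mk(\Sigma)=\mathbb E_\Sigma k(\hat\Sigma)$. By equivariance, $\mathcal M=\mathbb E\mathcal A_{e^X}$, so $\mathcal M$ commutes with $\Delta$.

It also commutes with $\mathcal W$, which is another average of real spherical means. Indeed, $\mathcal A_{W_1}\mathcal A_{W_2}$ is the average over $O$ of $\mathcal A_W$ with $W=W_1^{1/2}OW_2O'W_1^{1/2}$. A real spherical mean depends only on the eigenvalues of $W$, and their law is unchanged when $W_1$ and $W_2$ are exchanged. The exponential moments established above justify these interchanges for functions with finite norms $\|\cdot\|_{I,q}$.

Expand $\Delta^jk$ to second order along $S^{1/2}e^{tX}S^{1/2}$. Using $\mathbb EX=0$, (A.2) and $\mathbb E|X|^2e^{\epsilon|X|}\le c/\ell$, we obtain
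$$\|(1-\mathcal M)k\|_{A,q}\le c_q\,\ell^{-1}\|k\|_{A,q+2}. \tag{A.5}$$

*[An unbiased transform for one block.]* For $\zeta\in\mathbb C^p$ with $|\zeta|<\epsilon$, put $F_\zeta=e^{\langle\zeta,\Phi\rangle}$ and $k_\zeta=\mathcal KF_\zeta$. Lemma A.3 gives $\|k_\zeta\|_{A,q}\le c_q|F_\zeta(A)|$.

Let $b>0$ be a constant, chosen below. Given a block of $\ell$ observations, toss an independent coin and set
$$K(\zeta)=\begin{cases}(2F_\zeta-\mathcal MF_\zeta)(\hat\Sigma)&\text{with probability }1-\ell^{-2},\\[4pt] e^{b\langle\zeta,\zeta\rangle}\mathcal Rk_\zeta+(\ell^2-1)\,\mathcal R(1-\mathcal M)^2k_\zeta&\text{with probability }\ell^{-2}.\end{cases}$$

For imaginary $\zeta$, the function $F_\zeta$ is bounded on $\mathcal T$, so $\mathcal Wk_\zeta=F_\zeta$. The two branches then have expectations
$$F_\zeta-(1-\mathcal M)^2F_\zeta\qquad\text{and}\qquad e^{b\langle\zeta,\zeta\rangle}F_\zeta+(\ell^2-1)(1-\mathcal M)^2F_\zeta ,$$
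evaluated at $\Sigma$. The remainders cancel in the mixture. With $g(\zeta)=1-\ell^{-2}+\ell^{-2}e^{b\langle\zeta,\zeta\rangle}$ and $K^*=K/g$, we get
$$\mathbb EK^*(i\xi)=e^{i\langle\xi,\Phi(\Sigma)\rangle},\qquad\xi\in\mathbb R^p,\ |\xi|<\epsilon. \tag{A.6}$$

*[Bounds that hold for every sample.]* Divide $K(\zeta)$ by $F_\zeta(\hat\Sigma)$ on the first branch and by $F_\zeta(\hat S)$ on the second. The quotient is holomorphic in $\zeta$, is real for real $\zeta$, and equals one at zero. It is bounded uniformly in the data and in $\ell$. On the first branch this follows from (A.1) and Lemma A.6. On the second it follows from Lemma A.4 and two applications of (A.5).

By Cauchy's estimates, on a fixed smaller ball,
$$K^*(\zeta)=\exp\Bigl(\langle\zeta,a\rangle+\tfrac12\langle\zeta,Q\zeta\rangle+\varrho(\zeta)\Bigr),\qquad|\varrho(\zeta)|\le c_b|\zeta|^3,$$
where $a$, $Q$ and the Taylor coefficients of $\varrho$ are real. We claim that, for a suitable $b=b(n)$,
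$$Q\succeq-\ell^{-1}(V_n+c\ell^{-1/6})I. \tag{A.7}$$
Division by $g$ changes $Q$ only by $-2b\ell^{-2}I$, so it suffices to consider $K$.

On the second branch the quotient is $e^{b\langle\zeta,\zeta\rangle}G_1+G_2$, where $G_1(0)=1$, $G_2(0)=0$, and both functions are bounded independently of $b$. The Hessian of its logarithm at zero is at least $(2b-c)I$. We fix $b$ so that this is nonnegative.

On the first branch the quotient is $2-\mathbb Ee^{\langle\zeta,D\rangle}$. Here $D=\Phi(S^{1/2}e^XS^{1/2})-\Phi(S)$, the matrix $S=\hat\Sigma$ is held fixed, and the expectation is over a fresh copy of $X$. The Hessian of the logarithm at zero is $-\mathbb EDD'-\mathbb ED\,\mathbb ED'$.

Apply Lemma A.3 to the coordinates of $L-\Phi(A)$, and use (A.2) at $S=A$. This shows that the Riemannian Hessian of $\Phi$ is uniformly bounded. Hence $D=P_SX+O(|X|^2)$, where the linear map $P_S$ has norm at most one by (A.1). Lemma A.6 now gives (A.7).

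*[Combining the blocks.]* Put
$$\ell=\lfloor T^{1/8}\rfloor,\qquad M=\lfloor T/\ell\rfloor,\qquad\delta=T^{-9/16},\qquad v_T=V_n+1/\log T .$$
Compute $K_1^*,\dots,K_M^*$ independently on disjoint blocks, and define
$$\hat\varphi(\xi)=\hat\Lambda(\delta\xi)\,e^{-v_T|\xi|^2/(2T)}\prod_{j=1}^MK_j^*(i\xi/M),$$
with $\hat\varphi=0$ outside $[-2/\delta,2/\delta]^p$. This is well defined for large $T$, because $\delta M\to\infty$. Writing bars for averages over blocks,
$$\hat\varphi(\xi)=\exp\Bigl(i\langle\xi,\bar a\rangle-\tfrac12\Bigl\langle\xi,\Bigl(\frac{v_T}TI+\frac{\bar Q}M\Bigr)\xi\Bigr\rangle\Bigr)\,(G\hat\Lambda)(\delta\xi),\qquad G(u)=\exp\sum_{j=1}^M\varrho_j\Bigl(\frac{iu}{\delta M}\Bigr).$$

By (A.7), the matrix in the first factor is positive semidefinite for large $T$. That factor is therefore a Gaussian characteristic function.

On any fixed complex ball, $|\log G|=O(\delta^{-3}M^{-2})=O(T^{-1/16})$, uniformly in the data. By Cauchy's estimates and Lemma A.5, the second factor is also a characteristic function once $T\ge T_1(n)$.

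Draw $\hat\Phi$ from the law with characteristic function $\hat\varphi$. By independence and (A.6), its unconditional characteristic function is
$$e^{i\langle\xi,\Phi(\Sigma)\rangle}\,e^{-v_T|\xi|^2/(2T)}\,\hat\Lambda(\delta\xi).$$
This proves (a).

*[The lower bound.]* Subtracting a constant makes $\tilde\gamma$ unbiased. Consider the Student model with $\nu>0$ degrees of freedom and scatter matrix $C$. At $C=I$, the differential of $\gamma(C)$ is the identity. The score in a direction $B$ with zero diagonal is
$$\frac{\nu+n}2\,\frac{\|x\|^2}{\nu+\|x\|^2}\,u'Bu,\qquad u=x/\|x\| .$$
The middle factor is $\mathrm{Beta}(n/2,\nu/2)$ and is independent of $u$. Also, $\mathbb E(u'Bu)^2=4|B|^2/(n(n+2))$. The information matrix per observation is thus $\frac{\nu+n}{\nu+n+2}I$.

The Cramér–Rao inequality gives $T\,\mathbb V(\tilde\gamma)\succeq\frac{\nu+n+2}{\nu+n}I$. The left side does not depend on $\nu$, and letting $\nu\downarrow0$ proves (b). $\square$

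**Proof of Theorem 3.** Clearly (iii) implies (i).

*[(i) implies (ii).]* It suffices to treat one coordinate. The Gaussian density extends holomorphically in $\Sigma$ to $\mathcal T$, and the integral of its modulus is $N(\Sigma^{-1})^{1/2}=N(\Sigma)^{1/2}$. For real $s$, the function $G_s(\Sigma)=\mathbb E_\Sigma e^{isZ}$ therefore extends holomorphically, with $|G_s|\le N^{T/2}$.

Let $\varphi$ be the characteristic function of the error, and fix $s>0$ with $\varphi(s)\ne0$. On $\mathcal P$ we have $G_{\pm s}=\varphi(\pm s)e^{\pm is\psi}$. By the identity theorem, $G_sG_{-s}=|\varphi(s)|^2$ on $\mathcal T$, so $G_s$ has no zeros there.

Since $\mathcal T$ is convex and $\psi$ is continuous, a branch of $(is)^{-1}\log(G_s/\varphi(s))$ extends $\psi$. The bounds on $G_{\pm s}$ give
$$|\varphi(s)|\,e^{s|\operatorname{Im}\psi|}\le N^{T/2},$$
which is (ii).

*[(ii) implies (iii).]* Let $S=\sum_{t\le m}x_tx_t'$. For real $\xi$ in a fixed neighborhood of zero, $e^{i\xi'\psi}/N^{1/4}$ is uniformly bounded on $\mathcal T$. Define
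$$G_S(\xi)=\int e^{i\xi'(\psi(S_Y)-\psi(S))}\,\omega(dY).$$
Then $G_S(0)=1$ and $G_S(-\xi)=\overline{G_S(\xi)}$. By Lemma A.2(b), the derivatives of order $j$ are bounded, uniformly in $S$, by a multiple of $\int N_Y^{1/4}(\log2N_Y)^{2j}\,d|\omega|<\infty$.

For a large constant $r$, Lemma A.5 thus applies to $G_S(\cdot/r)$ for every $S$. Draw $Z$ from the law with characteristic function $e^{i\xi'\psi(S)}G_S(\xi)\hat\Lambda(r\xi)$. By Lemma A.1, its unconditional characteristic function is $e^{i\xi'\psi(\Sigma)}\hat\Lambda(r\xi)$. $\square$

**Proof of Proposition 2.** Apply Theorem 3 to $\psi=\log D$. If $\psi$ extends to $\mathcal T$, then $D=e^\psi$ has no zeros there.

Conversely, if $D$ has no zeros, then $\log D$ extends by convexity of $\mathcal T$. The polynomial $t\mapsto D(\operatorname{Re}\Sigma+it\operatorname{Im}\Sigma)$ is positive at zero and has no roots in $[0,1]$. The argument of each of its linear factors changes by less than $\pi$ on that interval. Hence $|\operatorname{Im}\log D|\le\pi\deg D$. $\square$

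**Proof of Theorem 4.** For $\Sigma\in\mathcal T$, let $D$ be its diagonal part, and put $C=D^{-1/2}\Sigma D^{-1/2}$, using principal square roots. Each eigenvalue of $C$ has the form $v^*\Sigma v/v^*Dv$. This is a ratio of two numbers with positive real part, so it is not in $(-\infty,0]$. The principal logarithm of $C$ is therefore the unique holomorphic extension of $\log C(\Sigma)$ to $\mathcal T$.

For $n=2$, its off-diagonal element is $\frac12[\log(1+C_{12})-\log(1-C_{12})]$. This has bounded imaginary part, so Theorem 3 gives an exact statistic.

For $n=3$ and $s>0$, take
$$\Sigma_s=sI+i\begin{pmatrix}1&-4&\sqrt2\\-4&1&\sqrt2\\\sqrt2&\sqrt2&-1\end{pmatrix}\in\mathcal T .$$
Then $C_{12}=a=-4/(1-is)$ and $C_{13}=C_{23}=b=i\sqrt2/\sqrt{1+s^2}$. On the invariant plane spanned by $(e_1+e_2)/\sqrt2$ and $e_3$, the matrix $C$ acts as
$$\begin{pmatrix}1+a&\sqrt2\,b\\\sqrt2\,b&1\end{pmatrix}.$$
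Since $a^2/4+2b^2=8is+O(s^2)$, its eigenvalues are
$$\mu_\pm=-1\pm2(1+i)\sqrt s+O(s),\qquad s\downarrow0 .$$
They approach $-1$ from opposite sides of the negative axis, so $\log\mu_+-\log\mu_-\to2\pi i$. Consequently,
$$[\log C]_{13}=b\,\frac{\log\mu_+-\log\mu_-}{\mu_+-\mu_-}\sim\frac{\pi(i-1)}{2\sqrt{2s}} .$$
The imaginary part grows like $s^{-1/2}$, whereas $\log N(\Sigma_s)=O(\log(1/s))$. Condition (ii) of Theorem 3 therefore fails.

For $n>3$, use $\Sigma_s\oplus I_{n-3}$. Permuting the variables gives the result for every pair $i\ne j$. $\square$
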